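# Exact sampling laws for nonconvex stochastic programs with prescribed probabilities

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider stochastic programs whose constraints, or optimality conditions, prescribe the probabilities of finitely many alternative second-stage actions. The underlying measure is replaced by the empirical measure of $n$ independent observations, and the prescribed levels are positive multiples of $1/(n+1)$. Suppose that at any fixed decision, ties between actions have probability zero. We prove that if the sample problem almost surely has exactly one solution, for every $n$ and all such levels, then the true probabilities at that solution have exactly a Dirichlet distribution. No convexity, smoothness or uniform law of large numbers is needed. The result comes from an identity that expresses the moments of these probabilities through expected numbers of solutions, whenever the latter are finite. For nonunique solutions the identity gives exponential error bounds. Under continuity, boundary and integrability conditions, the Dirichlet law also holds for solutions counted with their indices. Applications are given to monotone nonlinear recourse, to school-optimal stable matchings with complete preference lists and no surplus seats, and to discounted Value-at-Risk control with separately sampled state–action pairs.

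*Keywords:* Stochastic programming; Probabilistic constraints; Sample average approximation; Dirichlet distribution; Topological degree; Stable matching; Value-at-Risk

## 1. Introduction

This paper concerns the error made by solving a stochastic program for a sample in place of the true probability measure. For linear programs with complete fixed recourse and second-order growth, Shapiro [14] bounded this error in terms of the probabilities $p_j(x)$ that the $j$th dual vertex is optimal at the second stage (see also [12]). His bound is a supremum, over decisions $x$, of the errors in these probabilities. For simple recourse it reduces to Kolmogorov–Smirnov distances, which admit distribution-free estimates. In general the supremum is costly. Sample size estimates based on uniform convergence grow linearly with the number of variables [7, 8], and for general convex integrands uniform convergence of subgradients can fail [16].

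In one dimension no supremum is needed. If $\hat x$ is the $k$th smallest of $n$ observations with a continuous distribution function $F$, then $F(\hat x)$ has the Beta$(k,n+1-k)$ distribution. Thus $\hat x$ solves the *true* quantile problem at a random level whose law is known. Tukey [17] extended this to partitions constructed by successive cuts. Recently Xu [18, Section 2.1] obtained a Dirichlet law for the cells defined by a linear assignment problem. The mean probabilities of these cells also appear in Ndiaye [10].

We show that this phenomenon requires neither successive cuts nor linear programming. It follows from unique solvability of the sample problems alone, provided ties have probability zero and the levels are positive multiples of $1/(n+1)$ (Theorem 2.1). If there are several solutions, the error is controlled by the logarithm of their expected number (Corollary 2.1). Under continuity, boundary and integrability conditions, the exact law persists when solutions are counted with their indices (Theorem 2.2).

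In Sections 3 and 4 we verify uniqueness for three classes of problems which in general are not convex. In each of them, sampling has exactly the effect of a random perturbation of the prescribed levels. To our knowledge these laws are new outside the special cases cited above.

The proof isolates a few observations that determine the solution and then solves a moment problem. Campi and Garatti [3] used this strategy to find the violation probability of fully supported convex scenario programs.

Within the linear model of [14], our results apply when the dual feasible set is a simplex, and there they recover the law of [18]. They do not cover general linear recourse. The extension is to nonlinear, discontinuous and infinite horizon problems.

We use the following notation. For a vector $v$ and an index set $K$, let $v(K)=\sum_{j\in K}v_j$. For a vector $k$ of nonnegative integers, let $v^k=\prod_j v_j^{k_j}$. The unit vectors are $e_j$, and $\mathbf 1$ is the vector of ones. Vector inequalities are componentwise, and $|K|$ is the cardinality of $K$.

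## 2. Counting principle and the distribution of sample solutions

Let the set $X$ of decisions be a Borel subset of a Euclidean space. We allow several sources of randomness, called *blocks*, which are sampled independently. One block suffices until Section 4.

Block $b=1,\dots,L$ consists of a standard Borel probability space $(\Omega_b,P_b)$ and a set $I_b$ of $m_b+1\ge2$ *actions*. The sets $I_b$ are disjoint, with union $I$. To each $x\in X$ and $\omega\in\Omega_b$ corresponds a nonempty set $J(x,\omega)\subset I_b$, typically the set of optimal second-stage actions. The sets $\{(x,\omega):j\in J(x,\omega)\}$ are assumed to be Borel.

**Assumption A** (No ties)**.** For every $x\in X$ and every $b$, the set $J(x,\omega)$ is a singleton for $P_b$-almost every $\omega$.

For $j\in I_b$ put $p_j(x)=P_b\{j\in J(x,\omega)\}$. The vector $p(x)$ belongs to
$$\Delta=\{v\in\mathbb R^I:\ v\ge0,\ v(I_b)=1\text{ for all }b\}.$$
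The *true problem* with levels $u\in\Delta$ is the equation $p(x)=u$.

Sample sizes and levels are specified together by a vector $r=(r_j)_{j\in I}$ of positive integers:
$$n_b=r(I_b)-1,\qquad u_j=\frac{r_j}{n_b+1},\quad j\in I_b. \tag{2.1}$$
Take independent observations $\omega_{bi}$ with law $P_b$, for $i=1,\dots,n_b$. A tied observation may be split among its actions, so the empirical counterpart of $p(x)$ is the set
$$\Phi(x)=\sum_b\frac1{n_b}\sum_{i=1}^{n_b}\operatorname{conv}\{e_j:\ j\in J(x,\omega_{bi})\}\subset\Delta .$$
The *sample problem* is the inclusion $u\in\Phi(x)$. Denote its solution set by $Z(r)$, and let $N(r)=\mathbb E|Z(r)|$.

**Assumption B** (Finiteness)**.** $N(\mathbf 1)<\infty$.

This assumption concerns only the smallest samples, with $n_b=m_b$. Since Borel sets with finite sections can be enumerated measurably (the Lusin–Novikov theorem), the sums over solutions below are random variables.

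Let $c_x(K)$ be the number of observations $\omega$ with $J(x,\omega)\subset K$. By the supply–demand theorem [6], $u\in\Phi(x)$ if and only if $c_x(K)\le n_bu(K)$ for all $b$ and all $K\subset I_b$. Now $n_bu(K)=r(K)-u(K)$, and $0<u(K)\le1$ for nonempty $K$. Hence $x\in Z(r)$ if and only if
$$c_x(K)\le r(K)-1\quad\text{for all }b\text{ and all nonempty }K\subset I_b. \tag{2.2}$$
For $r=\mathbf 1$ this is the "dragon marriage" condition of Postnikov [11].

**Lemma 2.1.** *Suppose that $x$ satisfies (2.2) and that $r_j\ge2$. Then there is an observation $\omega$ with $j\in J(x,\omega)$ after whose removal $x$ satisfies (2.2) with $r-e_j$ in place of $r$.*

**Proof.** Let $j\in I_b$, and call a set $K\subset I_b$ tight if it contains $j$ and $c_x(K)=r(K)-1$. The set $I_b$ is tight. Since
$$c_x(K\cup K')+c_x(K\cap K')\ge c_x(K)+c_x(K'),$$
it follows from (2.2) that the intersection of two tight sets is tight. Let $K^*$ be the smallest tight set.

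Some observation satisfies $j\in J(x,\omega)\subset K^*$, because otherwise
$$c_x(K^*)=c_x(K^*\setminus\{j\})\le r(K^*)-r_j\le r(K^*)-2.$$
Removing this observation lowers $c_x(K)$ by one for every tight $K$. These are the only sets for which lowering $r_j$ could violate (2.2). □

Let $D_r$ be the product, over the blocks, of the Dirichlet distributions with parameters $(r_j)_{j\in I_b}$. Its mean is $u$. Its density with respect to the uniform distribution $D_{\mathbf 1}$ on $\Delta$ is
$$d_r(v)=\prod_b\frac{n_b!}{m_b!}\ \prod_{j\in I}\frac{v_j^{\,r_j-1}}{(r_j-1)!}.$$
A *basis* is a subsample $B$ containing $m_b$ observations from each block $b$. We write $Z_B$ for the solution set of the problem with sample $B$ and parameter $\mathbf 1$.

**Proposition 2.1.** *Suppose that assumptions A and B hold. With probability one, $x\in Z(r)$ if and only if there is a basis $B$ such that:*

(i) *$x\in Z_B$;*

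(ii) *every observation outside $B$ has a single action at $x$, and each action $j$ occurs $r_j-1$ times among these observations.*

*This basis is unique. Moreover, for every Borel function $\psi\ge0$,*
$$\mathbb E\sum_{x\in Z(r)}\psi(x)=\mathbb E\sum_{x\in Z(\mathbf 1)}\psi(x)\,d_r(p(x)). \tag{2.3}$$

**Proof.** Each $Z_B$ is almost surely finite and is independent of the observations outside $B$. By assumption A, therefore, the following holds with probability one: for every basis $B$ and every $x\in Z_B$, all observations outside $B$ have a single action at $x$.

On this event let $x\in Z(r)$. Apply Lemma 2.1 repeatedly until $r$ is reduced to $\mathbf 1$. The remaining observations form a basis satisfying (i) and (ii). Conversely, adding an observation with $J(x,\omega)=\{j\}$ and raising $r_j$ by one changes both sides of (2.2) equally. So (i) and (ii) imply $x\in Z(r)$.

If $x\in Z_B$, then (2.2) for one-element sets shows that every observation in $B$ is tied at $x$. Hence $B$ is exactly the set of tied observations, which proves uniqueness.

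There are $\prod_b\binom{n_b}{m_b}$ bases. Given the observations in $B$ and a point $x\in Z_B$, condition (ii) has the multinomial probability
$$\prod_b(n_b-m_b)!\ \prod_{j\in I}\frac{p_j(x)^{r_j-1}}{(r_j-1)!}.$$
The product of these two quantities is $d_r(p(x))$, and (2.3) follows. □

Our main result is now obtained by comparing different sample sizes.

**Theorem 2.1.** *Suppose that assumptions A and B hold, and let $U$ have the law $D_r$. Then for every vector $k$ of nonnegative integers,*
$$\mathbb E\sum_{x\in Z(r)}p(x)^k=N(r+k)\ \mathbb E\,U^k. \tag{2.4}$$
*In particular, suppose that $Z(s)$ is almost surely a singleton for every vector $s$ of positive integers, and let $Z(r)=\{\hat x\}$. Then $p(\hat x)$ has the law $D_r$.*

**Proof.** The functions $v^kd_r(v)$ and $d_{r+k}(v)$ are multiples of the same monomial. Their integrals with respect to $D_{\mathbf 1}$ are $\mathbb EU^k$ and $1$, respectively. Therefore
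$$v^kd_r(v)=(\mathbb EU^k)\,d_{r+k}(v).$$
Apply (2.3) first for $r$ with $\psi(x)=p(x)^k$, and then for $r+k$ with $\psi=1$. This gives (2.4).

If $N\equiv1$, then $p(\hat x)$ and $U$ have the same moments. Both take values in the compact set $\Delta$, so they have the same law. □

Note that in the uniquely solvable case, $\hat x$ is an exact solution of the true problem with the random levels $U=p(\hat x)$. For a single block,
$$\mathbb E\|p(\hat x)-u\|^2=\frac{1-\|u\|^2}{n+2},$$
whatever the measure and the number of variables. Without uniqueness, (2.4) gives a bound that holds for all solutions at once.

**Corollary 2.1.** *Suppose that assumptions A and B hold. Let $\bar N$ be the maximum of $N(s)$ over all $s\ge r$ with $s(I_b)\le2r(I_b)$ for every $b$. Then for $j\in I$ and $0<\varepsilon\le1$,*
$$\Pr\big\{(1-\varepsilon)u_j<p_j(x)<e^{\varepsilon}u_j\ \text{ for all }x\in Z(r)\big\}\ \ge\ 1-2\bar N e^{-\varepsilon^2r_j/2}.$$

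**Proof.** Let $j\in I_b$ and $q=r(I_b)$. For $a>0$, comparison with an integral gives
$$\sum_{l=0}^{\lceil\varepsilon a\rceil-1}(\varepsilon-l/a)\ge\varepsilon^2a/2. \tag{2.5}$$
First take $t=\lceil\varepsilon r_j\rceil$. By (2.4),
$$\mathbb E\sum_{x\in Z(r)}p_j(x)^t\le\bar N\prod_{l=0}^{t-1}\frac{r_j+l}{q+l}\le\bar N\,(e^\varepsilon u_j)^t\prod_{l=0}^{t-1}e^{-(\varepsilon-l/r_j)}.$$

Next take $t=\lceil\varepsilon q\rceil$. The function $(1-p_j)^t$ is a homogeneous polynomial of degree $t$, with nonnegative coefficients, in the other coordinates of block $b$. Using (2.4) and the inequality $r_j/(q+l)\ge u_j(1-l/q)$, we obtain
$$\mathbb E\sum_{x\in Z(r)}(1-p_j(x))^t\le\bar N\prod_{l=0}^{t-1}\Big(1-\frac{r_j}{q+l}\Big)\le\bar N\,\big(1-(1-\varepsilon)u_j\big)^t\prod_{l=0}^{t-1}e^{-u_j(\varepsilon-l/q)}.$$
By Markov's inequality and (2.5), each of the two tails has probability at most $\bar Ne^{-\varepsilon^2r_j/2}$. □

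Thus the bounds hold simultaneously for all $j$, with probability at least $1-\delta$, as soon as $\min_jr_j\ge2\varepsilon^{-2}\log(2\bar N|I|/\delta)$.

There is also an exact law for nonunique solutions. We use the topological degree of upper semicontinuous maps with nonempty compact convex values. Like the Brouwer degree, it is normalized, additive over domains and invariant under homotopies with no zeros on the boundary [9].

Let $X$ be the relative interior of $\Delta$. A decision set homeomorphic to it is handled by a change of variables. Suppose that $J(x,\omega)=\operatorname{argmin}_{j\in I_b}Q_j(x,\omega)$, where the $Q_j$ are continuous in $x$ and measurable in $\omega$. The *index* $\operatorname{ind}(x)$ of an isolated solution $x$ is the degree of $\Phi-u$ on a small ball around $x$. This degree is unchanged by small perturbations of the ball and of the functions $Q_j$, so the index is measurable.

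**Theorem 2.2.** *In this setting, suppose that assumptions A and B hold and that $\mathbb E\sum_{x\in Z(\mathbf 1)}|\operatorname{ind}(x)|<\infty$. Suppose also that for every $\omega$ there is $\eta>0$ such that $j\notin J(x,\omega)$ whenever $x_j\le\eta$. Then for every $r$ and every bounded Borel function $\varphi$,*
$$\mathbb E\sum_{x\in Z(r)}\operatorname{ind}(x)\,\varphi(p(x))=\int_\Delta\varphi\,dD_r. \tag{2.6}$$

**Proof.** By Proposition 2.1, $Z(r)$ is almost surely finite. Choose $\eta<\min_ju_j$ that works for all observations. Every solution lies in $X_\eta=\{x\in X:\ x_j>\eta\text{ for all }j\}$. At a boundary point of $X_\eta$ with $x_j=\eta$, every element of $tx+(1-t)\Phi(x)$, $0\le t\le1$, has $j$th coordinate $t\eta<u_j$. So $\Phi-u$ has the same degree on $X_\eta$ as the map $x\mapsto x-u$. Consequently
$$\sum_{x\in Z(r)}\operatorname{ind}(x)=1. \tag{2.7}$$

We claim that the index of $x\in Z(r)$ equals its index as a point of $Z_B$, where $B$ is its basis. For $v$ in the relative interior of $\Delta$, put
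$$\Psi_v(y)=\sum_{\omega\in B}\operatorname{conv}\{e_j:\ j\in J(y,\omega)\}-(\mathbf 1-v).$$
For $y$ near $x$, the observations outside $B$ keep their single actions. Since $n_bu_j=r_j-u_j$, the map $\Phi-u$ coincides near $x$ with $\Psi_u$, up to a positive factor in each block. In the same sense, the map for the sample $B$ is $\Psi_{u^0}$, where $u^0$ is the barycenter of $\Delta$.

By the argument leading to (2.2), the zero set of $\Psi_v$ is $Z_B$ for every such $v$. Moving $v$ from $u$ to $u^0$ is therefore an admissible homotopy on a small ball around $x$. This proves the claim.

By the claim, the computation of (2.3) remains valid with each solution weighted by its index. Hence the left hand side of (2.6) equals $\int\varphi\,d_r\,d\nu$, where $\nu$ is the finite signed measure
$$\nu(E)=\mathbb E\sum_{x\in Z(\mathbf 1),\ p(x)\in E}\operatorname{ind}(x).$$
By (2.7), $\int d_s\,d\nu=1=\int d_s\,dD_{\mathbf 1}$ for every $s$. The functions $d_s$ span the polynomials on $\Delta$, so $\nu=D_{\mathbf 1}$. □

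As an example, consider the nonconvex two-stage program
$$\min_{z\in\mathbb R^{m+1},\ z_0=0}\quad u\cdot z+\mathbb E\Big\{\min_a\ \max_{0\le j\le m}(\xi_{aj}-z_j)\Big\}.$$
Here $a$ ranges over finitely many discrete recourse decisions, and the array $\xi$ is integrable and has a joint density. Write $G_a(z)$ for the inner maximum, and put $Q_j=\min_a\{2G_a(z)-\xi_{aj}+z_j\}$. Then $J$ consists of the indices that attain the maximum for some optimal $a$. Every local minimizer of the sample program satisfies the stationarity condition $u\in\Phi(z)$, and the partial derivatives of the true objective are $u_j-p_j(z)$.

The hypotheses of Theorem 2.2 hold in the coordinates $x_j=e^{-z_j}/\sum_le^{-z_l}$. Assumption A follows from the existence of a density. The boundary condition holds because $j$ attains no maximum when $z_j-\min_lz_l$ is large. For $r=\mathbf 1$, condition (2.2) applied to $K$ and its complement shows that the ties connect all the indices. Each tie fixes a difference $z_j-z_l$ at one of boundedly many values, so $|Z(\mathbf 1)|$ is bounded. The indices are bounded too, since there are only finitely many local patterns of ties.

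## 3. Stochastic programs with monotone nonlinear recourse

In this section there is one block, with actions $0,1,\dots,m$, and $X=\mathbb R^m$. Raising $x_j$ makes action $j$ less attractive. We consider two models, in each of which $O(x,\omega)$ denotes the set of optimal actions.

(a) *Continuous costs.* Action $0$ costs $Q_0(\omega)$, and action $j\ge1$ costs $Q_j(x_j,\omega)$. The costs are measurable in $\omega$. Each $Q_j(\cdot,\omega)$ is continuous and strictly increasing, and takes values on both sides of $Q_0(\omega)$. We let $O=J$ be the set of cheapest actions, and we impose assumption A.

(b) *Thresholds.* A scenario consists of a strict ranking of the actions, with $0$ ranked last, and of scores $\sigma_1,\dots,\sigma_m$. Each score has a continuous distribution function; otherwise the joint law is arbitrary. Action $0$ is always available, and action $j\ge1$ is available if $\sigma_j\ge x_j$. The set $O$ consists of the best available action. The set $J$ consists of all actions that can result when those with $\sigma_j=x_j$ are declared available or unavailable at will. Assumption A holds automatically.

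Let $f$ be strictly increasing in each variable, and consider the program
$$\max_{x\in\mathbb R^m} f(x)\quad\text{subject to}\quad P\{\text{action }j\text{ is taken at }x\}\ge u_j,\quad j=1,\dots,m. \tag{3.1}$$
The action is taken from $O(x,\omega)$, and ties may be split.

**Theorem 3.1.** *Consider model (a) or (b), and let $n$ and $u$ be as in (2.1). With probability one, program (3.1) for the empirical measure has a unique optimal solution $\hat x$. The vector $U=p(\hat x)$ has the Dirichlet distribution with parameters $r_0,\dots,r_m$. Moreover, $\hat x$ is almost surely the unique optimal solution of the true program with levels $U$.*

**Proof.** We begin with a comparison property of the kind used in [5]. For $x,y\in\mathbb R^m$ and $K=\{j\ge1:\ y_j>x_j\}$,
$$O(y,\omega)\cap K\ne\emptyset\quad\text{implies}\quad J(x,\omega)\subset K. \tag{3.2}$$
To see this, let $j\in O(y,\omega)\cap K$ and $l\notin K$. In model (a), with $Q_0$ read as a constant function,
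$$Q_j(x_j,\omega)<Q_j(y_j,\omega)\le Q_l(y_l,\omega)\le Q_l(x_l,\omega).$$
In model (b) we have $\sigma_j>x_j$. If $l$ can be available at $x$, then it is available at $y$, and so it is ranked below $j$. In both models $l\notin J(x,\omega)$.

Next we show that $Z(r)$ is nonempty. Choose $\rho$ so large that, for every observation, $x_j=\rho$ implies $j\notin J$ and $x_j=-\rho$ implies $0\notin J$. Let $\Pi$ be the projection onto $[-\rho,\rho]^m$. Since $\Phi$ is upper semicontinuous, Kakutani's theorem gives a pair $(x,w)$ such that
$$w\in\Phi(x),\qquad x=\Pi\big(x+(w_j-u_j)_{j\ge1}\big).$$
Thus $w_j\ge u_j$ if $x_j>-\rho$, and $w_j\le u_j$ if $x_j<\rho$. The case $x_j=\rho$ is impossible, because then $w_j=0$. Hence $w_j\le u_j$ for all $j\ge1$, and so $w_0\ge u_0>0$. This excludes $x_j=-\rho$, and therefore $w=u$.

Every $x\in Z(r)$ is feasible for the sample program. In model (a) this is immediate. In model (b), the observed scores for each action are almost surely distinct. A tied observation takes an action $j\ge1$ with $\sigma_j=x_j$. So there is at most one tied observation for each $j\ge1$. By (2.2), at most $r_j-1$ untied observations take action $j$, for $j=0,\dots,m$. These bounds add up to $n$, so all of them are attained. Each action $j\ge1$ is thus taken exactly $r_j\ge nu_j$ times.

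Now let $x\in Z(r)$, and let $y$ be feasible for the sample program. Suppose that $K=\{j\ge1:y_j>x_j\}$ is nonempty. The number of observations with $O(y,\omega)\cap K\ne\emptyset$ is at least $nu(K)>r(K)-1$. By (3.2), this contradicts (2.2). Hence $y\le x$.

It follows that $Z(r)$ consists of one point $\hat x$, the greatest feasible point. This holds for every $r$, so Theorem 2.1 gives the law of $U$.

For the last assertion, let $x(v)$ be the componentwise supremum of the true feasible set with levels $v=(v_1,\dots,v_m)$, infinite values being allowed. Clearly $\hat x\le x(U)$. Let $y$ be feasible for the levels $U+\varepsilon\mathbf 1$, where $\varepsilon>0$, and put $K=\{j\ge1:y_j>\hat x_j\}$. Then (3.2) gives $U(K)\ge U(K)+\varepsilon|K|$, so $K$ is empty. Therefore
$$x(U+\varepsilon\mathbf 1)\le\hat x\le x(U).$$
The map $x(\cdot)$ is nonincreasing, and a monotone function of several variables is continuous almost everywhere [4]. Since $(U_1,\dots,U_m)$ has a density, $\hat x=x(U)$ almost surely. So $\hat x$ is the greatest feasible point of the true program with levels $U$. □

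Note that $x(\cdot)$ is finite almost everywhere on the open simplex, and hence everywhere on it by monotonicity. It is therefore differentiable almost everywhere [4]. If $v$ is a point of differentiability and $u_j=v_j+o(n^{-1/2})$ for $j\ge1$, the delta method shows that $n^{1/2}(\hat x-x(v))$ has a normal limit, possibly degenerate.

Theorem 3.1 applies even when the empirical probabilities do not converge uniformly. Take $m=2$. Let $W$ be the piecewise linear interpolation of independent variables, uniform on $[-\frac14,\frac14]$, placed at the integers. Put $Q_1(t)=t+W(t)$ and $Q_2(t)=t$, and let $Q_0$ be uniform on $[0,1]$ and independent of $W$. At the points $x=(-l,-l)$, $l=1,2,\dots$, we have $p_1(x)=\frac12$. Yet for every $n$, almost surely, all observations take action $1$ at one of these points.

To compare with [14], consider the objective $c\cdot x+\mathbb E\max_{\gamma\in\Gamma}\gamma\cdot(h-Ax)$. Let $\Gamma\subset\mathbb R^m$ be a simplex with vertices $\gamma_0,\dots,\gamma_m$, let $A$ be nonsingular, and let $h$ be integrable and have a density. Suppose that $c=A^{\mathrm T}\sum_ju_j\gamma_j$, with $u$ as in (2.1).

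In the variables $(\gamma_j-\gamma_0)\cdot Ax$, the optimality condition of the sample program is the inclusion $u\in\Phi$ of model (a) with linear costs. So $\hat x$ minimizes the true objective with $c$ replaced by $A^{\mathrm T}\sum_jU_j\gamma_j$. Suppose that second-order growth holds with constant $\alpha$ on a neighborhood of the optimal set $M$, and that $\hat x$ lies in this neighborhood. Then inequality (2.2) of [14], applied to this linear perturbation, gives
$$\operatorname{dist}(\hat x,M)\le\alpha^{-1}\|A\|\,\Big\|\sum_{j=0}^m(U_j-u_j)\gamma_j\Big\|.$$
This is the bound of [14, Theorem 2.1] with one Dirichlet vector in place of the supremum. In this linear case the law of $U$ is the one in [18].

Model (b) describes stable matching. The scenarios are students, the actions $1,\dots,m$ are schools, and each school ranks the students by its score. Azevedo and Leshno [2] proved convergence of admission cutoffs to those of a continuum market as capacities grow. Arnosti [1] proposed a continuum approximation for small capacities. The following result is exact for all capacities whose sum is at most the number of students.

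**Corollary 3.1.** *Let $n$ students be drawn independently as in model (b), and let every student be acceptable to every school. Let the capacities $r_1,\dots,r_m$ have sum at most $n$, and put $r_0=n+1-\sum_{j\ge1}r_j$. Let $\hat x_j$ be the lowest score admitted to school $j$ in the school-optimal stable matching. Then the population demand $p(\hat x)$ has the Dirichlet distribution with parameters $r_0,\dots,r_m$.*

**Proof.** At the point $\hat x$ of Theorem 3.1, exactly $r_j$ students choose school $j$, and one of them has score $\hat x_j$. The resulting matching is stable.

Any stable matching fills all schools, since an empty seat and an unmatched student would block it. Let $y$ be its vector of lowest admitted scores. By stability, every student obtains the best school available at $y$. So $y$ is feasible for the sample program, and $y\le\hat x$.

The matching given by $\hat x$ is therefore the worst stable matching for every student. This is the school-optimal one [13]. □

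## 4. Separately sampled constraints and Value-at-Risk control

We now use several blocks, with two actions each. Consider the equations
$$P_b\{g_b(x,\omega)\le0\}=u_b,\qquad b=1,\dots,L,$$
where the $g_b$ are Borel and $P_b\{g_b(x,\omega)=0\}=0$ for every $x$. Let the action be the sign of $g_b$, with both signs allowed at zero. For $u_b=k_b/(n_b+1)$, with integers $1\le k_b\le n_b$, condition (2.2) says that the $k_b$th smallest of the numbers $g_b(x,\omega_{bi})$ is zero.

Suppose that this system almost surely has exactly one solution $\hat x$, for all sample sizes and ranks. Then by Theorem 2.1 the true probabilities
$$U_b=P_b\{g_b(\hat x,\omega)\le0\}\ \text{ are independent, with laws Beta}(k_b,\,n_b+1-k_b). \tag{4.1}$$
This is so even though every coordinate of $\hat x$ may depend on every sample.

As an application, let $T_b(x,\omega)$, $x\in\mathbb R^L$, be measurable in $\omega$ and nondecreasing in $x$. Suppose that for some $\beta<1$,
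$$|T_b(x,\omega)-T_b(y,\omega)|\le\beta\|x-y\|_\infty .$$
Write $\operatorname{VaR}_t[Y]=\min\{y:\Pr(Y\le y)\ge t\}$. For $v\in(0,1)^L$, the map $R_v(x)=(\operatorname{VaR}_{v_b}[T_b(x,\omega)])_b$ is a nondecreasing contraction. Let $x(v)$ be its fixed point. Iterating $R_v$ shows that
$$x\ge R_v(x)\ \text{ implies }\ x\ge x(v),\qquad x\le R_v(x)\ \text{ implies }\ x\le x(v). \tag{4.2}$$
In particular, for strictly increasing $f$, the point $x(v)$ is the unique optimal solution of
$$\min_x f(x)\quad\text{subject to}\quad P_b\{T_b(x,\omega)\le x_b\}\ge v_b,\quad b=1,\dots,L. \tag{4.3}$$

**Theorem 4.1.** *Let the $T_b$ be as above and the measures $P_b$ arbitrary. Let $\hat x$ solve (4.3) at the levels $k_b/(n_b+1)$, $1\le k_b\le n_b$, with the $P_b$ replaced by the empirical measures of independent samples of sizes $n_b$. Then $\hat x$ has the same law as $x(U)$, where the $U_b$ are independent with laws Beta$(k_b,n_b+1-k_b)$.*

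**Proof.** Suppose first that $T_b(x,\cdot)$ has a continuous distribution function for every $x$ and $b$. Put $g_b(x,\omega)=T_b(x,\omega)-x_b$. The sample problem is the fixed point equation of the empirical version of $R_u$. It therefore has exactly one solution for all sample sizes and ranks, and (4.1) applies.

By the definition of $U$ in (4.1), we have $R_U(\hat x)\le\hat x\le R_{U+\varepsilon\mathbf 1}(\hat x)$ for small $\varepsilon>0$. Then (4.2) gives
$$x(U)\le\hat x\le x(U+\varepsilon\mathbf 1).$$
The map $x(\cdot)$ is nondecreasing and hence continuous almost everywhere. So $\hat x=x(U)$ almost surely.

In the general case, append to each scenario an independent variable uniform on $[0,\eta]$, and add it to $T_b$. The first part applies to the modified problem. The modification moves both $\hat x$ and $x(v)$ by at most $\eta/(1-\beta)$ in the maximum norm. Let $\eta\to0$. □

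Theorem 4.1 covers infinite horizon Markov decision problems with finitely many states and actions under the discounted nested Value-at-Risk criterion (see [15] for nested criteria of this kind). The blocks are the state–action pairs $(s,a)$. A scenario consists of a cost $C$ and a next state $S'$, and
$$T_{(s,a)}(x,\omega)=C+\beta\min_{a'}x_{(S',a')}.$$
Suppose that transitions are simulated separately for each pair. Then the computed state–action values have exactly the law of the true ones at independent Beta distributed risk levels. The same holds for the greedy policies under a fixed rule for breaking ties. The law of each risk level depends neither on the discount factor nor on the number of states.

We close by noting that (4.1) can fail if the equations share one sample. Let $\omega$ be uniform on $[0,1]$. Take $g_b=\omega-x_b$ with rank $k_b=b$ for $b=1,\dots,n$, and let
$$g_{n+1}=\min_{b\le n}|\omega-x_b|-x_{n+1}.$$
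This system is triangular and hence uniquely solvable. With a common sample of size $n$, the first $n$ variables reproduce the observations. Then $\hat x_{n+1}=0$, and the last true probability is zero.
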